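# THE MEMORY–SPEED TRADE-OFF OF SEQUENTIAL MULTIPLIER UPDATES FOR SEPARABLE CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gauss–Seidel splitting of the augmented Lagrangian method into $m\ge3$ blocks may diverge. We study the cost of curing this through the multiplier update. We consider all schemes that solve each block subproblem once per sweep, form the multipliers by fixed, data-independent linear rules, and carry $d$ vectors between sweeps besides the primal variables. Suppose such a scheme converges, with its multipliers, on all linear problems. Suppose also that its error is at most $C(1-1/T)^k$ on certain two-variable equations, which the direct extension of ADMM solves in four sweeps. We prove that $T\ge c\sqrt{m/d}\,/\log^{5/2}(mC)$. Conversely, for $2\le d\le 2m$ we construct a scheme without a correction step that has $C=O(1)$ and $T=O(\sqrt{m/d}+\log^2d)$. It converges on every convex problem with a KKT point and full-column-rank blocks. Thus, for polynomially bounded $C$, the optimal $T$ in this class is $\sqrt{m/d}$ up to logarithmic factors.

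*2020 Mathematics Subject Classification.* 90C25, 65K10, 90C60.

*Key words and phrases.* Convex programming, augmented Lagrangian method, splitting method, Lagrange multiplier, lower bound.

## 1. Introduction

Consider the separable convex model

$$\min\Big\{\theta(x):=\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b\Big\},\tag{1.1}$$

where $m\ge2$, each $\theta_i:\mathbb R^{n_i}\to(-\infty,+\infty]$ is closed, proper and convex, and each $A_i\in\mathbb R^{l\times n_i}$ has full column rank. Set constraints are included in the $\theta_i$. For $\beta>0$, the augmented Lagrangian function is

$$\mathcal L_\beta(x,\lambda)=\theta(x)-\Big\langle\lambda,\sum_iA_ix_i-b\Big\rangle+\frac\beta2\Big\|\sum_iA_ix_i-b\Big\|^2 .$$

For $m=2$, the alternating direction method of multipliers (ADMM) [7] minimizes $\mathcal L_\beta$ over the blocks in turn and then updates $\lambda$. Its direct extension to $m\ge3$ may diverge [3], even if $A_3=I$ [18].

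Dai, Han, Yuan and Zhang [4] traced this failure to the information that reaches the multiplier, and proposed to refresh the multiplier after every block. They also kept the updates short, with storage in mind. The plain form of this idea can still diverge [9]. The algorithm in [4] therefore ends each sweep by correcting all the variables.

Other deterministic remedies for general convex blocks are mainly of two kinds. Jacobian methods [5, 8] need no additional storage, but they are damped more heavily as $m$ grows; see [19] for a Jacobian and Gauss–Seidel hybrid. Gaussian back substitution [10] and the methods derived from resolvent splittings [2, 14] keep a sequential structure, but they correct or add about $m$ vectors per sweep.

The question behind [4] thus remains. Can a well-designed sequential update of a few multiplier vectors guarantee convergence and also retain the speed of a Gauss–Seidel sweep?

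We answer this question for linear rules with fixed, data-independent coefficients and one solve per block per sweep. Within a sweep, the multiplier given to a block may be any linear combination of the available vectors. Between sweeps, $d$ vectors are kept besides the primal variables. Speed is measured on the equation $x_i+x_j=0$, with $x_j$ fixed at $1$ and the other blocks inactive. Suppose that the primal-dual error on these problems is at most $C(1-1/T)^k$. We prove the following.

* If the scheme converges on all linear problems in the sense of Definition 2.2, then
$$m\le10^6\,d\,T^2\log^5(8mCT)\tag{1.2}$$
(Theorem 5.6). No contraction property is assumed.
* For $2\le d\le2m$, there is a scheme without correction that converges whenever (1.1) has a KKT point. It has an ergodic $O(1/k)$ rate, and it achieves $C=O(1)$ and $T=O(\sqrt{m/d}+\log^2d)$ (Theorems 4.2–4.4).

For $d=2$ the new scheme is Jacobian. So, on these problems and with polynomially bounded $C$, sequential updating with bounded memory gains at most a polylogarithmic factor over parallel updating. A polylogarithmic $T$ requires nearly as many stored vectors as there are blocks.

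The closest earlier lower bounds are those of Ryu [16] and Malitsky and Tam [14]. They determine how many vectors a resolvent splitting needs in order to exist, whereas (1.2) relates storage to speed. Transfer functions and stationary linear iterations have been used to study first-order methods in [1, 12]. The last step of our lower bound combines the conformal-map treatment of gain margins [11] with a spectral Schwarz lemma in the spirit of [15, 17].

Section 2 defines the class of schemes. Section 3 presents the new scheme, and Section 4 analyzes its convergence. Section 5 proves (1.2), and Section 6 concludes.

## 2. Preliminaries

We write $\mathbf 1$ for the all-ones vector, $\iota_{\{v\}}$ for the indicator function of a point, $\circ$ for the entrywise product, and $\operatorname{spr}$ for the spectral radius. Matrix norms are spectral norms. For a square matrix $Z$, $Z_{\mathcal I}$ is the principal submatrix with index set $\mathcal I$. Scalar matrices act on tuples of vectors of $\mathbb R^l$ by linear combination. A KKT point of (1.1) is a pair $(x^*,\lambda^*)$ with $\sum_iA_ix_i^*=b$ and $A_i^T\lambda^*\in\partial\theta_i(x_i^*)$ for all $i$.

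**Definition 2.1.** A *sequential scheme with memory $d\ge1$* has parameters $\alpha,\beta>0$ and state $(x^k,\xi^k)$, where $\xi^k\in(\mathbb R^l)^d$. Sweep $k$ computes

$$\tilde x_i^k=\arg\min_{x_i}\mathcal L_\beta(\tilde x_1^k,\dots,\tilde x_{i-1}^k,x_i,x_{i+1}^k,\dots,x_m^k,\lambda_i^k),\qquad i=1,\dots,m,\tag{2.1}$$

and sets $x^{k+1}=x^k+\alpha(\tilde x^k-x^k)$. The multiplier $\lambda_i^k$ is a linear combination of $b$, the vectors in $\xi^k$, all $A_jx_j^k$, and the $A_j\tilde x_j^k$ with $j<i$. Each vector in $\xi^{k+1}$ is a linear combination of $b$, the vectors in $\xi^k$, and all $A_jx_j^k$ and $A_j\tilde x_j^k$. The coefficients are real numbers that do not depend on $k$ or on the data of (1.1). They may depend on $m$.

We use the notation

$$y_i^k=A_ix_i^k,\qquad\tilde y_i^k=A_i\tilde x_i^k,\qquad\delta^k=\tilde y^k-y^k,\qquad r^k=\sum_i\tilde y_i^k-b .$$

The optimality condition of (2.1) is

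$$A_i^Tp_i^k\in\partial\theta_i(\tilde x_i^k),\qquad p_i^k:=\lambda_i^k-\beta\Big(\sum_{j\le i}\tilde y_j^k+\sum_{j>i}y_j^k-b\Big).\tag{2.2}$$

*Remark 2.1.* After a shift of $\lambda_i^k$, the subproblem (2.1) takes the proximal form used in [4],

$$\min_{x_i}\ \theta_i(x_i)-\langle\mu_i^k,A_ix_i\rangle+\tfrac\beta2\|A_i(x_i-x_i^k)\|^2,\qquad p_i^k=\mu_i^k-\beta\delta_i^k .$$

Hence memory $1$ already covers the direct extension of ADMM, its variants with arbitrary multiplier steps after each block, and the prediction sweep of [4]. It also covers Jacobian splitting with relaxation, or with a common proximal term of the above form. Any $d'$ of the images $A_ix_i$ may be corrected linearly at the cost of $d'$ further vectors. The full algorithm of [4] is outside the class, because its correction uses an adaptive step size and data-dependent matrices.

**Definition 2.2.** A scheme *converges* on a problem if, from every initial state, $(x^k,\xi^k)$ converges and there is a KKT point with $x^k\to x^*$ and $p_i^k\to\lambda^*$ for all $i$. A problem is *linear* if it has a KKT point, $b=0$, and each $\theta_i$ is a linear function or the indicator of a point.

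For $i\ne j$, let $\mathcal P_{ij}$ be the linear problem with $l=1$, $A_1=\dots=A_m=1$, $b=0$ and

$$\theta_i=0,\qquad\theta_j=\iota_{\{1\}},\qquad\theta_\ell=\iota_{\{0\}}\quad(\ell\ne i,j).$$

Its unique KKT point has $x_i^*=-1$ and $\lambda^*=0$.

**Definition 2.3.** Let $C\ge1$ and $T>1$. A scheme has *rate $(C,T)$* if, on every $\mathcal P_{ij}$ and from the zero state,

$$\max\Big\{|r^k|,\ \max_\ell|p_\ell^k|/\beta\Big\}\le C(1-1/T)^k\qquad(k\ge0).$$

*Remark 2.2.* For the direct extension of ADMM this error vanishes for $k\ge3$, whatever $m$ is. Scaling the objective leaves $\mathcal P_{ij}$ unchanged, so it cannot repair a slow rate. The problems $\mathcal P_{ij}$ may also be viewed as the rows of a single problem with two nonzero entries per row.

In proofs we take $\beta=1$, which amounts to dividing $\theta$ and the multipliers by $\beta$. For $b=0$, Definition 2.1 and (2.2) give

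$$p^k=-(I+L)\delta^k-K_1y^k-K_2\xi^k,\qquad\xi^{k+1}=E_0\xi^k+B_0\delta^k+B_1y^k,\qquad y^{k+1}=y^k+\alpha\delta^k,\tag{2.3}$$

with constant real matrices and $L$ strictly lower triangular.

For a sequence $v^k$, let $\hat v(w)=\sum_{k\ge0}v^kw^k$. From the zero state, (2.3) yields

$$\hat p=-Z(w)\hat\delta,\qquad\hat{\tilde y}=\frac{1-(1-\alpha)w}{1-w}\,\hat\delta,\tag{2.4}$$

where $Z$ is a real rational $m\times m$ matrix with $Z(0)=I+L$. Put $F_{ij}=Z_{ij}/Z_{ii}$ for $i\ne j$, and $F_{ii}=0$.

**Lemma 2.4.** *On $\mathcal P_{ij}$, from the zero state,*

$$\hat r=\frac{1-F_{ij}}{1-w},\qquad\hat p_\ell=-\frac{Z_{\ell j}-Z_{\ell i}Z_{ij}/Z_{ii}}{1-(1-\alpha)w}.$$

*Proof.* We have $\hat\delta_j=1/(1-(1-\alpha)w)$ and $\hat\delta_\ell=0$ for $\ell\ne i,j$. Since $p_i^k=0$, we get $\hat\delta_i=-F_{ij}\hat\delta_j$. Now use (2.4). ∎

The next lemma is a form of Vesentini's theorem [17].

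**Lemma 2.5.** *Let $H(w)$ be an analytic $n\times n$ matrix function with $\operatorname{spr}H\le M_2$ on $|w|<\varrho_2$. Suppose $\operatorname{spr}H\le M_1$ on $|w|=\varrho_1$, where $0<\varrho_1<\varrho_2$. Then, for $\varrho_1\le|w|<\varrho_2$,*

$$\operatorname{spr}H(w)\le M_1^{\vartheta}M_2^{1-\vartheta},\qquad\vartheta=\frac{\log(\varrho_2/|w|)}{\log(\varrho_2/\varrho_1)}.$$

*Proof.* Hadamard's three-circles theorem gives $|\operatorname{tr}H(w)^k|\le n(M_1^\vartheta M_2^{1-\vartheta})^k$. Also $\operatorname{spr}H=\limsup_k|\operatorname{tr}H^k|^{1/k}$. ∎

## 3. A sequential updating scheme with prescribed memory

Let $2\le d\le2m$ and $h=\lfloor\log_2d\rfloor-1$. Divide the blocks into $2^h$ groups of consecutive indices, each of size at most

$$g=\lceil m/2^h\rceil\le8m/d .$$

Place the groups, in order, at the leaves of a complete binary tree of depth $h$. For an internal node $v$, let $P_v$ be the $2\times m$ matrix whose two rows indicate the blocks below the left child and below the right child of $v$. Let $\Pi_{ij}=1$ if $i$ and $j$ are in the same group, and $\Pi_{ij}=0$ otherwise.

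Choose a multiplier step $0<s\le1/(12g)$ and set

$$a=\frac1{h+2},\qquad\gamma=1-\sqrt s,\qquad c_t=2s(1+a)^t,\qquad G=\begin{pmatrix}a&-1\\1&a\end{pmatrix},\qquad W=I-c_h\Pi .$$

Write $c_v=c_t$ if $v$ has depth $t$, the root having depth $0$. Since $c_t\le6s$ for $t\le h$, we have $\frac12I\preceq W\preceq I$.

Define $L_{ij}=2c_v$ if $i>j$ lie in different groups and $v$ is the node that separates them. Set $L_{ij}=0$ otherwise.

**Algorithm 1.** Choose $\beta>0$, $x^0$, vectors $\lambda^0,\eta^0\in\mathbb R^l$, and $\zeta_v^0\in(\mathbb R^l)^2$ for each internal node $v$. For $k=0,1,\dots$:

1. Compute
$$\pi^k=\mathbf 1\Big(\lambda^k-\eta^k-c_0\beta\big(\textstyle\sum_jy_j^k-b\big)\Big)-\beta\sum_vc_vP_v^TG(P_vy^k-\zeta_v^k).$$
2. For $i=1,\dots,m$, compute
$$\mu_i^k=\pi_i^k-\beta\sum_{j<i}L_{ij}A_j(x_j^{k+1}-x_j^k),$$
$$x_i^{k+1}=\arg\min_{x_i}\Big\{\theta_i(x_i)-\langle\mu_i^k,A_ix_i\rangle+\tfrac\beta2\|A_i(x_i-x_i^k)\|^2\Big\}.$$
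3. With $r^k=\sum_iy_i^{k+1}-b$ and $e_v^k=P_vy^{k+1}-\zeta_v^k$, set
$$\lambda^{k+1}=\lambda^k-s\beta r^k,\qquad\eta^{k+1}=\gamma(\eta^k+s\beta r^k),\qquad\zeta_v^{k+1}=\zeta_v^k+aGe_v^k .$$

*Remark 3.1.* This is a sequential scheme with $\alpha=1$ and memory $2+2(2^h-1)\le d$. The primal variables are never corrected. The blocks of one group can be solved in parallel.

The next lemma writes the sweep in the implicit form needed for the analysis.

**Lemma 3.1.** *For Algorithm 1,*

$$p^k=\mathbf 1(\lambda^k-\eta^k-c_0\beta r^k)-\beta\sum_vc_vP_v^TGe_v^k-\beta W\delta^k.\tag{3.1}$$

*Proof.* Since $p^k=\pi^k-\beta(I+L)\delta^k$, it suffices to show that

$$c_0\mathbf 1\mathbf 1^T+\sum_vc_vP_v^TGP_v+W=I+L .$$

Note that $c_0+a(c_0+\dots+c_{t-1})=c_t$. Suppose $i$ and $j$ are separated at depth $t$. Then the $(i,j)$ entry on the left is $c_t-c_t$ for $i<j$, and $c_t+c_t$ for $i>j$. If they lie in the same group, the entry is $c_h+W_{ij}=I_{ij}$. ∎

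## 4. Convergence

Let $(x^*,\lambda^*)$ be a KKT point and $y_i^*=A_ix_i^*$. For $\lambda\in\mathbb R^l$, define

$$V_k(\lambda)=\frac{\|\lambda^k-\lambda\|^2+\|\eta^k\|^2}{2s\beta}+\frac\beta2\|y^k-y^*\|_W^2+\frac\beta{2a}\sum_vc_v\|\zeta_v^k-P_vy^*\|^2,$$

$$\psi_k=s\beta\|r^k\|^2+\frac{\gamma^{-2}-1}{2s\beta}\|\eta^{k+1}\|^2+\frac\beta2\|\delta^k\|_W^2+\frac{\beta a(1-a^2)}2\sum_vc_v\|e_v^k\|^2 .$$

**Lemma 4.1.** *For every $\lambda$, the iterates of Algorithm 1 satisfy*

$$\theta(x^{k+1})-\theta(x^*)-\langle\lambda,r^k\rangle\le V_k(\lambda)-V_{k+1}(\lambda)-\psi_k.\tag{4.1}$$

*Proof.* Let $\beta=1$. We have $\langle Ge,e\rangle=a\|e\|^2$ and $\|Ge\|^2=(1+a^2)\|e\|^2$. Expanding squares in Step 3 gives

$$\begin{aligned}
\langle\lambda-\lambda^k,r^k\rangle&=\tfrac1{2s}\big(\|\lambda^{k+1}-\lambda\|^2-\|\lambda^k-\lambda\|^2\big)-\tfrac s2\|r^k\|^2,\\
\langle\eta^k,r^k\rangle&=\tfrac1{2s}\big(\gamma^{-2}\|\eta^{k+1}\|^2-\|\eta^k\|^2\big)-\tfrac s2\|r^k\|^2,\\
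\langle Ge_v^k,P_v(y^{k+1}-y^*)\rangle&=\tfrac1{2a}\big(\|\zeta_v^{k+1}-P_vy^*\|^2-\|\zeta_v^k-P_vy^*\|^2\big)+\tfrac{a(1-a^2)}2\|e_v^k\|^2,\\
\langle W\delta^k,y^{k+1}-y^*\rangle&=\tfrac12\big(\|y^{k+1}-y^*\|_W^2-\|y^k-y^*\|_W^2+\|\delta^k\|_W^2\big).
\end{aligned}$$

By (3.1) and $c_0=2s$, it follows that

$$\langle\mathbf 1\lambda-p^k,y^{k+1}-y^*\rangle=V_{k+1}(\lambda)-V_k(\lambda)+\psi_k .$$

Finally, (2.2) gives $\theta(x^{k+1})-\theta(x^*)\le\langle p^k,y^{k+1}-y^*\rangle$. ∎

**Theorem 4.2.** *Algorithm 1 converges, in the sense of Definition 2.2, on every problem (1.1) that has a KKT point.*

*Proof.* For $\lambda=\lambda^*$, the left side of (4.1) is nonnegative. So $V_k(\lambda^*)$ is nonincreasing and $\psi_k\to0$. The state is bounded, because the $A_i$ have full column rank. Moreover $r^k$, $\eta^k$, $\delta^k$ and $e_v^k$ tend to zero. Hence $\zeta_v^k-P_vy^k\to0$, and $p_i^k-\lambda^k\to0$ by (3.1).

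By (2.2) and the closedness of the graphs of $\partial\theta_i$, every cluster point of $(x^k,\lambda^k)$ is a KKT point. Use such a point as $(x^*,\lambda^*)$. Then $V_k(\lambda^*)$ tends to zero along a subsequence, and by monotonicity along the whole sequence. ∎

Memory also improves the bound for general convex problems with sparse coupling.

**Theorem 4.3.** *Suppose that (1.1) has a KKT point and that each scalar constraint involves at most $\omega$ blocks. Start Algorithm 1 with $\lambda^0=\eta^0=0$ and $\zeta_v^0=P_vy^0$. Let $D=\|y^0-y^*\|$ and $\bar x^k=\frac1k\sum_{t=1}^kx^t$. Then, for every $\kappa>0$,*

$$\theta(\bar x^k)-\theta(x^*)+\kappa\Big\|\sum_iA_i\bar x_i^k-b\Big\|\le\frac1{2k}\Big(\frac{\kappa^2}{s\beta}+\beta\big(1+6s\omega h(h+2)\big)D^2\Big).$$

*Proof.* Apply the Cauchy–Schwarz inequality in each constraint row. For the nodes of any one depth, this gives $\sum_v\|P_v(y^0-y^*)\|^2\le\omega D^2$. Hence, for $\|\lambda\|\le\kappa$, the quantity $V_0(\lambda)/k$ is at most the stated right side. Now sum (4.1), apply Jensen's inequality, and maximize over $\|\lambda\|\le\kappa$. ∎

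For $s=1/(12g)$ and the best $\beta$, this bound is $O\big(\kappa D\sqrt{m/d+\omega\log^2d}\,/k\big)$. We now turn to the rate of Definition 2.3.

**Theorem 4.4.** *There are absolute constants $\varepsilon\in(0,\frac1{12}]$ and $C_0$ with the following property. For $2\le d\le2m$ and $s=\varepsilon\min\{1/g,a^4\}$, Algorithm 1 has a rate $(C_0,T)$ with*

$$T\le C_0\big(\sqrt{m/d}+\log^2d\big).$$

*Proof.* Let $U=I-aG$. From the zero state, Step 3 gives $\hat e_v=(I-wU)^{-1}P_v\hat\delta$. Together with the recursions for $\lambda$ and $\eta$, (3.1) then gives $Z=I+Q\mathbf 1\mathbf 1^T+Y$, where

$$Q=\frac s{(1-w)^2}+\frac s{(1-w)(1-\gamma w)},\qquad Y=-c_h\Pi+\sum_vc_vP_v^TG(I-wU)^{-1}P_v .$$

We first bound $Y$. We have $\|U\|^2=1-a^2+a^4$, so $\|U\|\le1-3a^2/8$. For $|w|\le1+a^2/8$, it follows that $\|G(I-wU)^{-1}\|\le8/a^2$. At most $h\le1/a$ nodes contribute to any entry of $Y$. Since $s\le a^4$,

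$$|Y_{ij}|\le6s(1+8a^{-3})\le54s^{1/4}.\tag{4.2}$$

Next put $u=(1-w)/\sqrt s$. Then

$$Q=\frac1{u^2}+\frac1{u(1+\gamma u)},\qquad1+Q=\frac{\gamma u^3+u^2+(1+\gamma)u+1}{u^2(1+\gamma u)}.$$

For $\gamma\in[\frac12,1]$, the cubic has all its roots in $\operatorname{Re}u<0$, by the Routh–Hurwitz condition $1+\gamma>\gamma$. By compactness, there are absolute constants $\tau\in(0,\frac18]$ and $\sigma>0$ such that $|1+Q|\ge2\sigma$ on $\operatorname{Re}u\ge-\tau$. On this half-plane $|1+\gamma u|\ge|u|/2$, so $|Q|\le3/|u|^2$.

Let $\varrho=1+\tau\sqrt s$. The disk $|w|\le\varrho$ lies in both regions considered above. Choose $\varepsilon$ with $54\varepsilon^{1/4}\le\sigma$. Then $|Z_{ii}|\ge\sigma$ on this disk. Hence $1/Z_{ii}$ and $Q/Z_{ii}$ are analytic and uniformly bounded there, and $1/Z_{ii}$ vanishes at $w=1$.

Now apply Lemma 2.4. In $Z_{\ell j}Z_{ii}-Z_{\ell i}Z_{ij}$ the terms in $Q^2$ cancel. So $\hat p_\ell$ is analytic and uniformly bounded on the disk, and Cauchy's estimate gives $|p_\ell^k|=O(\varrho^{-k})$.

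The function $\hat r=(1+Y_{ii}-Y_{ij})/((1-w)Z_{ii})$ is also analytic on the disk. On $|w|=\varrho$, (4.2) gives

$$\Big|\hat r-\frac1{1-w}\Big|=\frac{|Q+Y_{ij}|}{|1-w||Z_{ii}|}=O\Big(\frac s{|1-w|^3}+\frac{s^{1/4}}{|1-w|}\Big).$$

The mean of the right side over this circle is $O(1+s^{1/4}\log(1/s))=O(1)$. The integral of $w^{-k-1}/(1-w)$ over the circle is zero, since $\varrho>1$. Cauchy's formula therefore gives $|r^k|=O(\varrho^{-k})$.

Thus we may take $T=\varrho/(\varrho-1)=O(s^{-1/2})=O(\sqrt g+(h+2)^2)$. ∎

## 5. A lower bound for all sequential schemes

Throughout this section we fix a sequential scheme with memory $d$ that converges on all linear problems and has rate $(C,T)$. The matrices $L$, $Z$ and $F$ are those of Section 2. Put

$$\nu=2d+1,\qquad q=1-1/T,\qquad\Lambda=\log(8mCT).$$

The proof has three parts. Convergence forces a low-rank perturbation of $I+L$ to be symmetric. This in turn forces $L$ to be small on a long interval of blocks. On that interval the scheme is nearly Jacobian, and we show that it must then be slow.

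**Lemma 5.1.** *We have $Z(w)=I+L+wK(I-wE)^{-1}B$, where $E$ is $\nu\times\nu$ and $\operatorname{spr}E\le1$. For each index set $\mathcal I$,*

$$\det Z_{\mathcal I}(w)=\chi_{\mathcal I}(w)/\det(I-wE),\tag{5.1}$$

*where $\chi_{\mathcal I}$ is a polynomial of degree at most $\nu$ and $\chi_{\mathcal I}(0)=1$.*

*Proof.* Take $l=1$ and $A_i=1$. If all $\theta_i=\iota_{\{0\}}$ and $x^0=0$, then $\xi^k=E_0^k\xi^0$. Convergence gives $\operatorname{spr}E_0\le1$.

Next let $\mathbf 1^Tv=0$, and take $\theta_1=0$ and $\theta_j=\iota_{\{v_j\}}$ for $j>1$. The unique KKT point is $(v,0)$. Passing to the limit in (2.3) gives

$$K_1v=-K_2\xi,\qquad B_1v=(I-E_0)\xi$$

for some $\xi\in\mathbb R^d$. So the rows of $K_1$ and $B_1$ together span a space of dimension at most $d+1$. Let $R$ be a $(d+1)\times m$ matrix whose rows span this space, and put $z^k=(\xi^k,Ry^k)$. Then (2.3) takes the form

$$p^k=-(I+L)\delta^k-Kz^k,\qquad z^{k+1}=Ez^k+B\delta^k,\qquad E=\begin{pmatrix}E_0&*\\0&I\end{pmatrix}.$$

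This proves the formula for $Z$.

Let $K'$ and $B'$ consist of the rows of $K$ and the columns of $B$ indexed by $\mathcal I$. Since $\det(I+L_{\mathcal I})=1$, Sylvester's determinant identity gives (5.1) with $\chi_{\mathcal I}=\det(I-wE+wB'(I+L_{\mathcal I})^{-1}K')$. ∎

**Lemma 5.2.** *Let $X$ be a Hermitian positive semidefinite matrix indexed by $\mathcal I$, with positive diagonal. Then $Z_{\mathcal I}(w)\circ X$ is nonsingular for $|w|<1$.*

*Proof.* At $w=0$ the determinant is $\prod_iX_{ii}>0$. By Hurwitz's theorem, it therefore suffices to treat $X\succ0$.

Write $X_{ij}=a_i^*a_j$ with $a_i\in\mathbb C^{|\mathcal I|}$, and identify $\mathbb C$ with $\mathbb R^2$. For $i\in\mathcal I$, let $A_ix=xa_i$ for $x\in\mathbb C$, and let $\theta_i=0$. Fix the other blocks at zero and take $b=0$. This is a linear problem, and for $i\in\mathcal I$ condition (2.2) reads $a_i^*p_i^k=0$.

Suppose $(Z_{\mathcal I}(w)\circ X)v=0$ with $v\ne0$ and $0<|w|<1$. Define $\delta_i^k=w^{-k}v_ia_i$ for $i\in\mathcal I$ and $\delta_i^k=0$ otherwise. Put

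$$y^k=\frac{\alpha w}{1-w}\delta^k,\qquad\xi^k=w(I-wE_0)^{-1}(B_0\delta^k+B_1y^k).$$

These sequences satisfy (2.3) with $p^k=-Z(w)\delta^k$. Moreover,

$$a_i^*p_i^k=-w^{-k}\sum_{j\in\mathcal I}Z_{ij}(w)X_{ij}v_j=0\qquad(i\in\mathcal I).$$

So they form an unbounded trajectory of the scheme, which contradicts convergence. ∎

Let $\mathcal J=\{1,\dots,m-1\}$, and define the Schur complement

$$M(w)=\big(Z_{ij}-Z_{im}Z_{mj}/Z_{mm}\big)_{i,j\in\mathcal J}.$$

By Lemma 2.4 and Definition 2.3, both $M$ and $F$ are analytic in $|w|<1/q$. For $i\ne j$,

$$F_{ij}(w)=1-(1-w)\sum_{k\ge0}r^kw^k,\qquad|r^k|\le Cq^k,\tag{5.2}$$

where $r^k$ is the residual on $\mathcal P_{ij}$. In particular $F_{ij}(1)=1$. Since $F(0)=L$, we also have $\|L\|\le2mC$.

**Lemma 5.3.** *The matrix $M(1)$ is symmetric.*

*Proof.* Run the scheme from the zero state on the scalar problem with $A_i=1$, $b=0$, $\theta_m(x)=x$, and the other blocks fixed at zero. Then $p_m^k=1$ for all $k$, and (2.4) gives

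$$\hat p_i=\frac{Z_{im}}{(1-w)Z_{mm}},\qquad\hat{\tilde y}_m=-\frac{1-(1-\alpha)w}{(1-w)^2Z_{mm}}.$$

By convergence, $p_i^k\to1$ and $\tilde y_m^k\to0$. Abel's theorem shows that, as $w\uparrow1$,

$$f_i':=Z_{im}/Z_{mm}\to1,\qquad\frac1{(1-w)Z_{mm}}\to0 .$$

These functions are rational. Hence $Z_{mm}=(c+o(1))(1-w)^{-n}$ near $w=1$, with a real $c\ne0$ and an integer $n\ge2$. Also $f_j:=Z_{mj}/Z_{mm}\to1$ by (5.2).

Near $w=1$, set

$$Z'=\big(Z_{ij}/(f_i'f_j)\big)_{i,j}=M'(w)+Z_{mm}\mathbf 1\mathbf 1^T .$$

Here $M'$ is analytic, and $M'(1)$ is $M(1)$ bordered by a zero row and a zero column. Row and column scalings preserve nonsingularity, so Lemma 5.2 applies to $Z'\circ X$ for $|w|<1$ near $1$.

Suppose $M_{ij}(1)\ne M_{ji}(1)$ for some $i,j$. Let $S$ be the identity matrix of order $m-1$, modified by setting $S_{ij}=-S_{ji}=\sqrt{-1}/2$. Then $S\succ0$, and

$$\sigma=\mathbf 1^T(M(1)\circ S)\mathbf 1$$

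is not real. For $t>0$ define

$$X_t=U\begin{pmatrix}S&0\\0&t^n\end{pmatrix}U^T\succ0,\qquad U=\begin{pmatrix}I&0\\-\mathbf 1^T&1\end{pmatrix}.$$

The leading block of $X_t$ is $S$, and the last row of $U^{-1}$ is $\mathbf 1^T$. We have

$$U^{-1}(Z'\circ X_t)U^{-T}=U^{-1}(M'\circ X_t)U^{-T}+Z_{mm}\begin{pmatrix}S&0\\0&t^n\end{pmatrix}.$$

Substitute $w=1-tu$, divide the first $m-1$ rows by $Z_{mm}$, and let $t\downarrow0$. The determinant tends to

$$(\sigma+cu^{-n})\det S,$$

locally uniformly in $\operatorname{Re}u>0$. Since $-c/\sigma$ is not real and $n\ge2$, this limit has a zero $u_0$ with $\operatorname{Re}u_0>0$.

By Hurwitz's theorem, $Z'(1-tu_t)\circ X_t$ is singular for some $u_t\to u_0$. For small $t$ we have $|1-tu_t|<1$, which contradicts Lemma 5.2. ∎

**Lemma 5.4.** *We have $\log\det(I+L_{\mathcal J}^TL_{\mathcal J})\le98\nu\Lambda$.*

*Proof.* If $\nu\ge m-1$, this follows from $1+\|L\|^2\le e^{2\Lambda}$. Assume $\nu<m-1$.

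For $\mathcal I\subseteq\mathcal J$, (5.1) gives $\det M_{\mathcal I}(w)=\chi_{\mathcal I\cup\{m\}}/\chi_{\{m\}}$. This function has no poles in $|w|<1/q$. By Lemma 5.2 with $X=\mathbf 1\mathbf 1^T$, it has no zeros in $|w|<1$. After cancellation it therefore equals

$$\prod_a(1-u_aw)\Big/\prod_b(1-v_bw),\qquad|u_a|\le1,\quad|v_b|\le q,$$

with at most $\nu$ factors in each product. It is real and positive on $[0,1)$. Hence

$$0\le\det M_{\mathcal I}(1)\le(2T)^\nu\le e^{\nu\Lambda}.\tag{5.3}$$

By Lemma 5.3 and (5.3), $M(1)$ is positive semidefinite. Write its eigenvalues as $1+z_j$ with $z_j\ge-1$. For $0<t<1$, put

$$\phi(t)=\prod_j(1+tz_j)=\sum_{\mathcal I\subseteq\mathcal J}t^{|\mathcal I|}(1-t)^{m-1-|\mathcal I|}\det M_{\mathcal I}(1).$$

Then $\phi(\frac14)\le e^{\nu\Lambda}$ by (5.3).

We next bound $\phi(\frac12)$ from below. The last column of $L$ is zero. So, by Lemma 5.1, the columns of $M(w)-I-L_{\mathcal J}$ lie in the column space of the first $m-1$ rows of $K$. Letting $w\to1$ gives

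$$\operatorname{rank}\big(M(1)-I-L_{\mathcal J}\big)\le\nu.\tag{5.4}$$

Thus $I+\frac12L_{\mathcal J}$, which has determinant $1$, differs by rank at most $\nu$ from $H=\frac12(I+M(1))\succeq\frac12I$. The singular values, in decreasing order, satisfy $\sigma_{j+\nu}(I+\frac12L_{\mathcal J})\le\sigma_j(H)$. Therefore

$$1\le\big(1+\tfrac12\|L\|\big)^\nu\,2^\nu\det H\le e^{\nu\Lambda}\phi(\tfrac12).$$

Let $t_j=z_j^2/(16+8z_j)\ge0$. The two estimates give

$$\prod_j(1+t_j)=\phi(\tfrac14)^2/\phi(\tfrac12)\le e^{3\nu\Lambda}.$$

From $z_j^2=16t_j+8t_jz_j\le16t_j+32t_j^2+\frac12z_j^2$ we obtain

$$1+z_j^2\le1+32t_j+64t_j^2\le(1+t_j)^{32}.$$

Finally, (5.4) gives $\sigma_{j+\nu}(L_{\mathcal J})\le\sigma_j(M(1)-I)$. Hence

$$\det(I+L_{\mathcal J}^TL_{\mathcal J})\le(1+\|L\|^2)^\nu\prod_j(1+z_j^2)\le e^{2\nu\Lambda}e^{96\nu\Lambda}.\qquad∎$$

The next lemma limits the number of blocks on which the sweep can be nearly Jacobian.

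**Lemma 5.5.** *If $\|L_{\mathcal I}\|\le\frac14$, then $|\mathcal I|\le e(1+6T\Lambda^2)^2$.*

*Proof.* Let $0<t\le1$ and $X=(1-t)I+t\mathbf 1\mathbf 1^T$. Then

$$Z_{\mathcal I}\circ X=\operatorname{diag}(Z_{ii})\,(I+tF_{\mathcal I}).$$

By Lemma 5.2, $F_{\mathcal I}(w)$ has no eigenvalue in $(-\infty,-1]$ when $|w|<1$. The function

$$\varphi(z)=\frac{\sqrt{1+z}-1}{\sqrt{1+z}+1}=\frac z{(1+\sqrt{1+z})^2}$$

maps $\mathbb C\setminus(-\infty,-1]$ into the unit disk. So $H(w)=\varphi(F_{\mathcal I}(w))$ is analytic in $|w|<1$, and $\operatorname{spr}H\le1$ there.

By (5.2), $|F_{ij}(w)-F_{ij}(0)|\le2CT|w|$ in the unit disk. On $|w|=e^{-\Lambda}$ we therefore have $\|F_{\mathcal I}\|\le\frac12$, and hence $\operatorname{spr}H\le1/e$.

Put $\varrho_1=\exp(-1/(3T\Lambda))$ and $\vartheta=1/(3T\Lambda^2)$. Lemma 2.5 gives $\operatorname{spr}H\le e^{-\vartheta}$ on $|w|=\varrho_1$. Since $1+z=\big((1+\varphi(z))/(1-\varphi(z))\big)^2$, we obtain

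$$\operatorname{spr}(I+F_{\mathcal I})\le\coth^2(\vartheta/2)\le(1+6T\Lambda^2)^2\qquad\text{on }|w|=\varrho_1.$$

Now let $\varrho_2=1+1/(2T)$, so that $1-q\varrho_2\ge1/(2T)$. For $|w|<\varrho_2$, (5.2) gives $|F_{ij}|\le6CT$, and hence $\operatorname{spr}(I+F_{\mathcal I})\le e^\Lambda$.

Apply Lemma 2.5 to $I+F_{\mathcal I}$ at $w=1$, with radii $\varrho_1$ and $\varrho_2$. Since $\log\varrho_2\ge1/(3T)$, the exponent of the outer bound is at most $1/\Lambda$. Thus

$$\operatorname{spr}(I+F_{\mathcal I}(1))\le e(1+6T\Lambda^2)^2 .$$

But $I+F_{\mathcal I}(1)=\mathbf 1\mathbf 1^T$, whose spectral radius is $|\mathcal I|$. ∎

We can now prove the main result.

**Theorem 5.6.** *Let a sequential scheme with memory $d$ converge on all linear problems and have rate $(C,T)$. Then*

$$m\le10^6\,d\,T^2\log^5(8mCT).$$

*In particular, $T\ge c\sqrt{m/d}\,/\log^{5/2}(mC)$ for an absolute constant $c>0$.*

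*Proof.* Let $N=\lceil17\cdot98\,\nu\Lambda\rceil\le1667\nu\Lambda$ and $n=\lfloor(m-1)/N\rfloor$. Then $m\le N(n+1)$. We claim that

$$n+1\le110T^2\Lambda^4 .$$

This is clear if $n=0$. Otherwise, split $\mathcal J$ into consecutive intervals $\mathcal I_1,\dots,\mathcal I_N$ of length $n$ and a remainder.

By the Cauchy–Binet formula, $\det(I+L_{\mathcal J}^TL_{\mathcal J})$ is the sum of the squares of all minors of $L_{\mathcal J}$, including the empty minor. Keep only those minors that take equally many rows and columns from each $\mathcal I_a$, and none from the remainder. Since $L$ is block triangular, each of them is a product of minors of the diagonal blocks. With Lemma 5.4, this gives

$$\prod_{a=1}^N\big(1+\|L_{\mathcal I_a}\|^2\big)\le\prod_{a=1}^N\det\big(I+L_{\mathcal I_a}^TL_{\mathcal I_a}\big)\le e^{98\nu\Lambda}\le e^{N/17}.$$

Since $e^{1/17}<17/16$, some interval has $\|L_{\mathcal I_a}\|\le\frac14$. Lemma 5.5 and $\Lambda\ge\log16$ now prove the claim.

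Using $\nu\le3d$, we obtain

$$m\le1667\cdot3\cdot110\,dT^2\Lambda^5\le10^6dT^2\Lambda^5 .$$

For the last assertion we may assume $T\le\sqrt m$, in which case $\Lambda\le5\log(mC)$. ∎

*Remark 5.1.* Suppose that block $i$ uses its own penalty $\beta_i>0$, as in [2]. Then $Z(0)$ has diagonal $\Sigma=\operatorname{diag}(\beta_i)$. Lemmas 5.1–5.3 carry over, with the minors in (5.1) multiplied by $\prod_{i\in\mathcal I}\beta_i$. The rest of the proof applies to $\Sigma^{-1/2}Z\Sigma^{-1/2}$. This change preserves the symmetry of $M(1)$ and replaces $F$ by the similar matrix $\Sigma^{1/2}F\Sigma^{-1/2}$. Theorem 5.6 therefore holds with $C$ replaced by $C(\max_i\beta_i/\min_i\beta_i)^{1/2}$.

## 6. Concluding remarks

Sequential multiplier updates can replace the correction step for any number of blocks, and their speed is governed by their memory. Among fixed linear schemes with one solve per block per sweep and memory $2\le d\le2m$, the best time scale $T$ on the problems $\mathcal P_{ij}$ is $\sqrt{m/d}$, up to logarithmic factors, for polynomially bounded prefactors. Algorithm 1 attains this order and converges on every convex problem (1.1) with a KKT point.

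The logarithmic gap between Theorems 4.4 and 5.6 remains open. We have not optimized the constants or tested Algorithm 1 numerically. The lower bound does not cover time-varying, adaptive or data-dependent coefficients, random block selection [6], or sweeps that revisit blocks. The last restriction matters, since symmetric Gauss–Seidel sweeps converge with one multiplier when the revisited blocks are quadratic [13].
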